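# Beating the Arrhenius Barrier for Sampling in the Nonconvex Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from $p^*\propto e^{-U}$ on $\mathbb R^d$, where $U$ is $L$-smooth and is $m$-strongly convex between points more than $R$ apart. Let $\kappa=L/m$ and $\Lambda=(1-1/\kappa)^2LR^2$. The worst-case relaxation time of the Langevin diffusion on this class grows like $e^{\Lambda/16}$, so no guarantee proportional to a Poincaré or log-Sobolev constant can be smaller. We give a sampler that passes this barrier. For every $\eta>0$, it reaches error $\varepsilon$ in total variation and in $1$-Wasserstein distance with $O_\eta\big((\kappa^{1+\eta}+e^{c_*\Lambda})(d/\varepsilon)^\eta\big)$ gradient queries, where $c_*<1/16$ is explicit. We also show that every algorithm needs $e^{(1/32-o(1))\Lambda}$ queries in high dimension.

## 1 Introduction

Our subject is the number of gradient evaluations needed to sample from
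$$p^*(x)\propto \exp(-U(x)),\qquad x\in\mathbb R^d,$$
when $U$ is $L$-smooth and its nonconvexity is confined to length scales below $R$ (see Section 2.1).

Cheng, Chatterji, Abbasi-Yadkori, Bartlett and Jordan (2018) analyzed discretizations of the overdamped Langevin diffusion
$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dB_t$$
and of its underdamped counterpart on this class. Their bounds for $1$-Wasserstein error $\varepsilon$ are $\widetilde O(e^{3LR^2/2}d/\varepsilon^2)$ and $\widetilde O(e^{18LR^2}\sqrt d/\varepsilon)$ steps, respectively. Later work has made the dependence on $d$ and $1/\varepsilon$ subpolynomial. This leaves the exponential factor as the main cost.

For the diffusion, that factor is the Arrhenius law: crossing an energy barrier of height $h$ takes time about $e^h$. We determine the highest barrier the assumptions permit, and then show that an algorithm can cross it exponentially faster.

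**Theorem 1 (informal).** *Let $\kappa=L/m$ and $\Lambda=(1-1/\kappa)^2LR^2\le LR^2$. The Langevin diffusion has worst-case relaxation time $e^{\Lambda/16}$, up to polynomial factors. Algorithm 1 samples from $p^*$ to accuracy $\varepsilon$, from a cold start, with*
$$\big(\kappa^{1+o(1)}+e^{c_*\Lambda}\big)(d/\varepsilon)^{o(1)}$$
*gradient queries, where $c_*=\frac1{16}-2^{-17}$. No algorithm achieves an exponent below $1/32$.*

The margin $2^{-17}$ is small and has not been optimized. Its significance is that the inequality $c_*<1/16$ is strict and holds for the whole class, in every dimension. The condition number also enters additively, rather than multiplying the exponential factor.

**Related work:** Eberle (2016) used reflection coupling to bound the relaxation time by $e^{LR^2/8}$ times a polynomial factor. Discretizations under similar assumptions were studied by Ma et al. (2019), Majka et al. (2020) and Schuh and Whalley (2024). Lu (2026) proved dimension-free log-Sobolev inequalities, with a larger exponent than Eberle's.

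OpenAI (2026) showed that well-conditioned log-concave sampling takes $d^{o(1)}$ queries. Guo et al. (2026) extended this through the proximal sampler (Lee et al., 2021; Chen et al., 2022), and Zou and Wang (2026) sharpened the subpolynomial factor. The cost in these extensions is nearly linear in the log-Sobolev constant, or in the Poincaré constant given a warm start. Combined with Eberle's estimate, they give $\mathrm{poly}(\kappa)\,e^{(1/8+o(1))LR^2}(d/\varepsilon)^{o(1)}$ queries from a warm start. This is the best earlier bound we know. By Theorem 2, no improvement of the functional inequalities can take this route below $e^{\Lambda/16}$.

For general log-Sobolev targets, linear dependence on the constant is necessary (Zhou and Suzuki, 2026). Exponential lower bounds obtained by hiding mass in an unknown location appear in that work, in Ge et al. (2018), and in He and Zhang (2025). Our lower bound follows the same principle.

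Using negative curvature to speed up barrier crossing is an old idea in molecular simulation. Examples are hyperdynamics (Voter, 1997), gentlest ascent dynamics (E and Zhou, 2011), and the barrier-lowering dynamics of Fang et al. (2014). We know of no worst-case sampling guarantee for such methods that beats the Arrhenius rate. Our main contribution is such a guarantee (Proposition 6 and Theorem 3).

## 2 Notation, definitions and assumptions

We write $|\cdot|$ for the Euclidean norm and $P_S$ for the orthogonal projection onto a subspace $S$. Measures are identified with their densities. The letters $c,C$ denote positive absolute constants. Throughout, $d\ge2$.

### 2.1 Assumptions on the potential $U$

- **(A1)** $U\in C^2(\mathbb R^d)$, and $\nabla U$ is $L$-Lipschitz.
- **(A2)** $\nabla U(0)=0$.
- **(A3)** $\langle\nabla U(x)-\nabla U(x'),x-x'\rangle\ge m|x-x'|^2$ whenever $|x-x'|>R$.

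The constants $L,m,R>0$ are known. These are the assumptions of Cheng et al. (2018), except that we add the qualitative condition $U\in C^2$, which Fact 1 requires. No modulus of continuity of the Hessian is used.

**Normalization.** Fix a sufficiently large absolute constant $\rho_0$, and put $\rho^2=\max\{\Lambda+1,\rho_0^2\}$. Rescale space so that $L=1-\rho^{-2}$. This leaves $\kappa$ and $\Lambda$ unchanged, and gives $(1-1/\kappa)R\le\rho$ and $3/(4\kappa)\le m\le1$. The algorithm and all upper-bound proofs use these units.

For $r=|x-x'|$ we then have
$$-\langle\nabla U(x)-\nabla U(x'),x-x'\rangle\le r\,b(r)\le\frac{\rho^2}4,\qquad b(r):=(\rho-r)_+-m(r-\rho)_+.\tag{1}$$
For $r>R$ this follows directly from (A3). For $0<r\le R$, let $e=(x-x')/r$. By continuity, (A3) applies to the pair $x'+Re,\ x'$. With (A1), this gives
$$\langle\nabla U(x)-\nabla U(x'),e\rangle\ge mR-L(R-r)\ge L(r-\rho)\ge-b(r).$$

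### 2.2 Distances, queries and two cited results

We write $\mathrm{TV}$ for total variation distance and $W_1$ for $1$-Wasserstein distance. The quantity $\sqrt L\,W_1$ is invariant under rescaling. Cost means the number of exact oracle queries. As in OpenAI (2026), arithmetic is exact and is not charged.

**Fact 1** (Guo et al., 2026, log-Sobolev theorem, specialized to strong convexity). *For every $\theta>0$ there is an algorithm with the following guarantee. Let $F\in C^2(\mathbb R^d)$ satisfy $\alpha I\preceq\nabla^2F\preceq\beta I$ with $\alpha>0$. Given $x_0$ and $\zeta\in(0,1/4)$, it samples the density proportional to $e^{-F}$ within total variation $\zeta$, using at most*
$$C_\theta\,\frac\beta\alpha\Big(d+\frac\beta\alpha+\frac1\zeta+\frac{|\nabla F(x_0)|^2}\beta\Big)^\theta$$
*gradient queries.*

**Fact 2** (Klartag, 2017, Theorem 1.2, Euclidean case). *Suppose $\int(1+|x|)|h(x)|\,dx<\infty$ and $\int h=0$. Then Lebesgue measure on $\mathbb R^d$ disintegrates over a partition into points and line intervals, called needles. Almost every conditional measure integrates $h$ to zero. On almost every nondegenerate needle, it has a smooth positive log-concave density.*

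## 3 Overdamped Langevin diffusion

The relaxation time of the diffusion is the Poincaré constant $C_P(p^*)$. This is the least constant such that $\operatorname{Var}_{p^*}F\le C_P\int|\nabla F|^2dp^*$ for all Lipschitz $F$.

**Theorem 2.** *Under (A1)–(A3),*
$$L\,C_P(p^*)\le C\big(\kappa+(1+\Lambda)e^{\Lambda/16}\big).$$
*For all $d,L,m,R$ with $m<L$ and $\Lambda\ge C$, some admissible $U$ has $L\,C_P(p^*)\ge c\,e^{\Lambda/16}$.*

The proof is in Appendix C. The exponent improves on $1/8$ because (1) uses the upper curvature bound as well as the lower one. Inserting (1) into Eberle's general formula would give the same exponent. We include the theorem to identify the benchmark for the next section.

## 4 A curvature-guided proximal sampler

Let $\gamma_z$ be the density of $\mathcal N(z,I/2)$, and consider
$$X\sim p^*,\qquad Z\sim\gamma_X,\qquad Y\sim\gamma_Z.$$
Write $\pi=e^{-V}$ for the density of $Z$ and $\pi_Y$ for that of $Y$. The laws of $X$ given $Z=z$ and given $Y=y$ are
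$$\nu_z(x)\propto e^{-U(x)-|x-z|^2},\qquad \tilde\nu_y(x)\propto e^{-U(x)-|x-y|^2/2}.$$
The first potential has Hessian between $I$ and $3I$, and the second between $\rho^{-2}I$ and $2I$. Fact 1 therefore applies to both. Given $(X,Y)$, the law of $Z$ is $\mathcal N((X+Y)/2,I/4)$.

For a subspace $S$, define
$$q_S(u)=(49/50)^{\dim S/2}\exp\big(|P_Su|^2/50\big).$$
Then $y\mapsto q_S(y-z)\gamma_z(y)$ is the Gaussian density $\gamma_z$ with its variance along $S$ multiplied by $50/49$. The subspace is chosen by a randomized routine $\mathrm{Probe}(z)$, described in Section 4.1.

> **Algorithm 1.** Input: integers $n_0,n$ and a radius $r_{\max}$.
>
> 1. Set $z=0$. Repeat $n_0$ times: draw $x\sim\nu_z$, then $z\sim\gamma_x$.
> 2. Repeat the following $n$ times. A fair coin declares each round *plain* or *guided*. In a plain round, both calls to Probe are replaced by the subspace $\{0\}$.
>    - Set $S=\mathrm{Probe}(z)$, and draw $y$ from $q_S(y-z)\gamma_z(y)$.
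>    - Draw $x\sim\tilde\nu_y$ and $z'\sim\mathcal N((x+y)/2,I/4)$. Set $S'=\mathrm{Probe}(z')$.
>    - Replace $z$ by $z'$ with probability $\min\{1,\,q_{S'}(y-z')/q_S(y-z)\}$.
> 3. Draw $x\sim\nu_z$. Output $x$ if $|x|\le r_{\max}$, and $0$ otherwise.

**Theorem 3.** *Assume (A1)–(A3), and let $c_*=\frac1{16}-2^{-17}$. For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that the following holds. For every $\varepsilon\in(0,1/2)$, Algorithm 1 can be implemented with at most*
$$C_\eta\big(\kappa^{1+\eta}+e^{c_*\Lambda}\big)(d/\varepsilon)^\eta$$
*gradient queries, and the law $\hat p$ of its output satisfies*
$$\mathrm{TV}(\hat p,p^*)\le\varepsilon,\qquad \sqrt L\,W_1(\hat p,p^*)\le\varepsilon.$$

The exponent is within a factor of two of the best possible.

**Theorem 4.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds when $m<L$, $\Lambda\ge C_\eta$ and $d\ge C_\eta\Lambda$. Suppose a randomized algorithm makes at most $n$ queries to $(U,\nabla U)$. If it achieves $\mathrm{TV}\le1/10$ or $\sqrt L\,W_1\le1/10$ for every $U$ satisfying (A1)–(A3), then $n\ge e^{(1-\eta)\Lambda/32}$.*

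Theorem 3 is proved in Appendix D, and Theorem 4 in Appendix F.

### 4.1 The probe

Let $\bar H(z)=\int\nabla^2U\,d\nu_z$ and $k=\lceil\rho^2/2\rceil$. Inequality (1) forces $\bar H(z)$ to have at most $k$ eigenvalues below $-0.4$, whatever the dimension (Lemma 7). Subspace iteration can therefore find its most negative directions.

**Lemma 5.** *There is a routine $\mathrm{Probe}(z)$ that uses $O(\log d)$ draws from $\nu_z$ and $O(\rho^2\log^2d)$ further gradient queries. It returns a subspace $S$ of dimension at most $k$. For every fixed unit vector $e$ with $e^\top\bar H(z)e\le-0.94$,*
$$\mathbb P\big(|P_Se|^2\ge0.85\big)\ge1/2.$$

### 4.2 Dirichlet forms

Let $P_0$ and $P_1$ be the transition kernels of a plain and a guided round, with exact conditional draws. If a guided round starts from $\pi$, an accepted transition $(z,y,z')$ has density
$$\frac{\pi(z)\gamma_z(y)\,\pi(z')\gamma_{z'}(y)}{\pi_Y(y)}\;\mathbb E\min\{q_S(y-z),\,q_{S'}(y-z')\}.\tag{2}$$
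The expectation is over independent probes at $z$ and $z'$. For a plain round it is replaced by $1$.

Expression (2) is symmetric in $z,z'$, so both kernels are reversible for $\pi$. The Dirichlet form $\mathcal E_i(f)$ of $P_i$ is the integral of $\frac12(f(z)-f(z'))^2$ against the corresponding density. Put
$$\delta=10^{-5},\qquad\lambda_*=\min\big\{\rho^{-5}\kappa^{-1},\ e^{-(1/16-\delta)\rho^2}\big\}.$$

**Proposition 6.** *For every $F\in L^2(\pi)$, we have $\mathcal E_0(F)+\mathcal E_1(F)\ge\frac{\lambda_*}{64}\operatorname{Var}_\pi F$.*

### 4.3 Proof sketch

Suppose plain rounds have a bottleneck of nearly the maximal height $\rho^2/16$. We decompose $\pi$ into needles that cross it.

1. On most needles, the potential is close to the extremal double well. It has curvature close to the lower limit over a length proportional to $\rho$.
2. The probe can therefore detect the needle's direction at points well below the top of the barrier, on both sides.
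3. A jump from such a point to the top is a large deviation in that direction. Inflating the noise along $S$ makes it exponentially more likely. Since $\dim S\le k$, this gain exceeds the loss from the other directions of $S$.
4. The Metropolis filter keeps the smaller of the forward and backward gains, and both are large.

## 5 Discussion

The Langevin diffusion has exponent exactly $1/16$ on this class, while the optimal exponent for query complexity lies in $[\frac1{32},\frac1{16}-2^{-17}]$. We do not determine its value. The result is about query complexity only: the constants are very large, and the probe uses very small finite differences. A longer sequence of guided moves might widen the margin.

## References

- Y. Chen, S. Chewi, A. Salim, A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- X. Cheng, N. Chatterji, Y. Abbasi-Yadkori, P. Bartlett, M. Jordan (2018). Convergence rates for Langevin Monte Carlo in the nonconvex setting. arXiv:1805.01648.
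- J. Dorronsoro (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.*
- W. E, X. Zhou (2011). The gentlest ascent dynamics. *Nonlinearity*.
- A. Eberle (2016). Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields*.
- Y. Fang, J. Sanz-Serna, R. Skeel (2014). Compressible generalized hybrid Monte Carlo. arXiv:1402.7107.
- R. Ge, H. Lee, A. Risteski (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
- W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Y. He, C. Zhang (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
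- B. Klartag (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* arXiv:1408.6322.
- Y. T. Lee, R. Shen, K. Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Y. Lu (2026). Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.
- Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, M. Jordan (2019). Sampling can be faster than optimization. *PNAS*.
- M. Majka, A. Mijatović, Ł. Szpruch (2020). Nonasymptotic bounds for sampling algorithms without log-concavity. *Ann. Appl. Probab.*
- V. Maz'ya (1985). *Sobolev Spaces*. Springer.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- K. Schuh, P. Whalley (2024). Convergence of kinetic Langevin samplers for non-convex potentials. arXiv:2405.09992.
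- A. Voter (1997). Hyperdynamics: accelerated molecular dynamics of infrequent events. *Phys. Rev. Lett.*
- H. Zhou, T. Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
- Z. Zou, M. Wang (2026). The serial sampling exponent under functional inequalities. arXiv:2612.37448.

# Appendix

Appendix A studies the smoothed potential, and Appendix B gives the reduction to one dimension. Appendices C and D prove Theorems 2 and 3. Appendix E constructs the probe, and Appendix F proves Theorem 4. We use freely that $\rho\ge\rho_0$ is large.

## A Properties of the smoothed potential

**Lemma 7.** *Let $z,z'\in\mathbb R^d$ and $s=|z-z'|$.*

1. *There is a coupling of $\nu_z$ and $\nu_{z'}$ with $|X-X'|\le s+b(s)/3$ almost surely.*
2. *$-\langle\nabla V(z)-\nabla V(z'),z-z'\rangle\le\frac23\,s\,b(s)$.*
3. *$\nabla^2V(z)+2I\succeq\frac43(I+\bar H(z))\succeq0$.*
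4. *At most $\rho^2/2$ eigenvalues of $\bar H(z)$ are at most $-0.4$.*

*Proof.* **Part 1.** Run stationary Langevin diffusions for $\nu_z$ and $\nu_{z'}$ with the same Brownian motion. By (1), their distance satisfies $\dot r\le b(r)-2r+2s$. The right side decreases in $r$, with slope at most $-2$.

At $\bar r=s+b(s)/3$, the right side equals $0$ if $s\le\rho$, and equals $m(m-1)(s-\rho)/3\le0$ otherwise. Hence $(r_t-\bar r)_+\le e^{-2t}r_0$. Any weak limit point of the joint laws as $t\to\infty$ is the required coupling.

**Part 2.** Combine part 1 with the identity $\nabla V(z)=2(z-\mathbb E_{\nu_z}X)$.

**Part 3.** We have $\nabla^2V(z)=2I-4\operatorname{Cov}(\nu_z)$. The Brascamp–Lieb inequality, and the bound $(2+h)^{-1}\le(2-h)/3$ for $|h|\le1$, give
$$\operatorname{Cov}(\nu_z)\preceq\mathbb E_{\nu_z}(2I+\nabla^2U)^{-1}\preceq\tfrac13\big(2I-\bar H(z)\big).$$
Substituting proves the claim.

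**Part 4.** Let $S$ be the span of the corresponding eigenvectors, let $j=\dim S$, and let $F(x)=U(x)+|x-z|^2$. Take $X,X'\sim\nu_z$ with the same projection on $S^\perp$, conditionally independent given that projection. Put $\Delta=X-X'$ and $\Xi=P_S(\nabla F(X)-\nabla F(X'))$.

Integration by parts along $S$ shows that $P_S\nabla F(X)$ has conditional mean zero. It also gives
$$\mathbb E\langle\Xi,\Delta\rangle=2j,\qquad\mathbb E|\Xi|^2=2\operatorname{tr}\big(P_S(2I+\bar H(z))\big)\le3.2\,j.$$
By Cauchy–Schwarz, $\mathbb E|\Delta|^2\ge1.25\,j$. By (1), $\langle\Xi,\Delta\rangle\ge2|\Delta|^2-\rho^2/4$. Thus $2j\ge2.5\,j-\rho^2/4$. ∎

## B Reduction to one dimension

Call a Borel function $f:\mathbb R^d\to[0,1]$ a *cut* for a probability measure $\mu$ if $\mu(f=0)\ge1/2$. The next lemma is Maz'ya's truncation argument.

**Lemma 8.** *Let $\mathcal E$ be the Dirichlet form of a $\mu$-reversible kernel, or the form $\int|\nabla f|^2d\mu$ on Lipschitz functions. If $\mathcal E(f)\ge\lambda\,\mu(f=1)$ for every cut in its domain, then $\mathcal E(F)\ge\frac\lambda{16}\operatorname{Var}_\mu F$ for every $F$ in its domain.*

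*Proof.* We may assume that $0$ is a median of $F$. For $j\in\mathbb Z$, the function $f_j=\min\{1,(2^{-j}F-1)_+\}$ is a cut, and $F_+=\sum_j2^jf_j$.

Between any two points, the increments of all the $f_j$ have the same sign. In the Lipschitz case, their gradients have essentially disjoint supports. Therefore
$$\mathcal E(F_+)\ge\sum_j4^j\mathcal E(f_j)\ge\lambda\sum_j4^j\mu(F\ge2^{j+1})\ge\frac\lambda{16}\int F_+^2\,d\mu.$$
The same holds for $F_-$, and $\mathcal E(F)\ge\mathcal E(F_+)+\mathcal E(F_-)$. ∎

**Needles of a cut.** Let $\mu$ be $p^*$ or $\pi$, and let $f$ be a cut with $p=\mu(f=1)>0$. Apply Fact 2 to
$$h=\Big(\frac{\mathbf 1_{f=1}}p-\frac{\mathbf 1_{f=0}}{\mu(f=0)}\Big)\mu.$$
After normalization, we obtain $\mu=\int\mu_I\,\mathsf q(dI)$, where the $\mu_I$ are probability measures and
$$p_I:=\mu_I(f=1)\le\mu_I(f=0),\qquad\int p_I\,\mathsf q(dI)=p.$$

Almost every needle with $p_I>0$ is nondegenerate. In arclength, its density is $e^{-W}$, where $W$ is the restriction of $U$ or $V$ plus a smooth convex function. By (A1), (1) and Lemma 7,
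$$W'(t)-W'(t+r)\le\begin{cases}B(r),&0<r\le\rho,\\-\frac23m(r-\rho),&r\ge\rho.\end{cases}\tag{3}$$
Here $B(r)=\min\{r,\rho-r\}$ for $p^*$, and $B(r)=\min\{2r,\frac23(\rho-r)\}$ for $\pi$. In both cases, $\int_0^\rho B=\rho^2/4$.

**Lemma 9.** *On such a needle, let $A_0,A_1$ be disjoint sets, each of $\mu_I$-measure greater than $p_I/4$. Then there are $t_0\in A_0$ and $t_1\in A_1$, with $t_0<t_1$ after choosing the orientation, for which one of the following holds.*

**(i)** *$\int_{t_0}^{t_1}e^W\le C(\kappa+\rho^2)/p_I$.*

**(ii)** *For every real $w'$, $\int_{\{W\le w'\}}e^W\le4\rho e^{w'}$. With $w=\log(16\rho/p_I)$, there is an interval $[t_-,t_+]\subset[t_0,t_1]$ of length $\ell\in(0,\rho]$ such that $W(t_\pm)=w$ and $W\le w$ on the rest of $[t_0,t_1]$. For $t=t_-+\alpha\ell$ with $\alpha\in[0,1]$, and for $0\le r\le\ell$,*
$$(1-\alpha)W(t-\alpha r)+\alpha W\big(t+(1-\alpha)r\big)\le w+\alpha(1-\alpha)\int_r^\ell B.\tag{4}$$

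*Proof.* Suppose that outside an interval of length $\ell_0$, the function $W$ increases outward with slope at least $s>0$. Integrating each tail gives, for $D=\ell_0+2/s$ and all $w'$,
$$\int_{\{W>w'\}}e^{-W}\le De^{-w'},\qquad\int_{\{W\le w'\}}e^W\le De^{w'}.\tag{5}$$

Let $\bar t=\inf\{t:W'(t)\ge0\}$, or the right endpoint of the needle if this set is empty. It is finite by (3) and integrability. By (3), the outward slope at distance more than $\rho+\sqrt\kappa$ from $\bar t$ is at least $\frac23m\sqrt\kappa\ge1/(2\sqrt\kappa)$. Thus (5) holds with $D=2\rho+6\sqrt\kappa$.

Call the needle *steep* if there are $t<t'$ with $W'(t)\ge1/\rho$ and $W'(t')\le-1/\rho$. In that case, (3) gives $W'\ge1/\rho$ to the right of $t+\rho$, and $W'\le-1/\rho$ to the left of $t'-\rho$. For a steep needle we therefore take $D=4\rho$ instead.

Put $w=\log(4D/p_I)$. By (5), $\mu_I(W>w)\le p_I/4$, so we can choose $t_i\in A_i$ with $W(t_i)\le w$. If $W\le w+1$ on $[t_0,t_1]$, then (5) gives (i).

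Otherwise, let $t_-$ and $t_+$ be the infimum and supremum of $\{t\in[t_0,t_1]:W(t)>w\}$. Then $W(t_\pm)=w$ and $W'(t_-)\ge0\ge W'(t_+)$, so $\ell\le\rho$ by (3). The mean value theorem now shows that the needle is steep, so $D=4\rho$.

Finally, the left side of (4) equals $w$ at $r=\ell$. By (3), its derivative in $r$ is at least $-\alpha(1-\alpha)B(r)$. Integrating proves (4). ∎

## C Proofs for overdamped Langevin diffusion

*Proof of Theorem 2.* Let $f$ be a Lipschitz cut for $p^*$. Apply Lemma 9 with $A_i=\{f=i\}$. In case (ii), inequality (4) at $r=0$ gives $W\le w+\rho^2/16$ on $[t_0,t_1]$. In both cases, Cauchy–Schwarz then yields
$$1\le\int_{t_0}^{t_1}e^W\cdot\int|\nabla f|^2d\mu_I\le\frac{C(\kappa+\rho^2e^{\rho^2/16})}{p_I}\int|\nabla f|^2d\mu_I.$$
Multiply by $p_I$, integrate over needles, and apply Lemma 8. This proves the upper bound.

For the lower bound, use units in which $L=1$, and put $a=\sqrt\Lambda=(1-m)R$. We need the following observation.

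**(∗)** *If $\Phi\in C^2$, $0\preceq\nabla^2\Phi\preceq2I$, $\nabla\Phi(0)=0$, and the range of $\nabla\Phi$ has diameter at most $a$, then $U=|x|^2/2-\Phi$ satisfies (A1)–(A3).*

Indeed, the inner product in (A3) is at least $r^2-ar$, which is at least $mr^2$ when $r\ge R$.

Let $\Phi$ depend only on $x_1$, with $\Phi(0)=0$ and $\Phi'(t)=\min\{(2t-a/2)_+,a\}$. The function $t^2/2-\Phi(t)$ is symmetric about $a/2$. It equals $t^2/2$ for $t\le a/4$, and equals $a^2/16-(t-a/2)^2/2$ on $[a/4,3a/4]$.

Mollify $\Phi$ with a sufficiently narrow even kernel. Then (∗) applies, the symmetry is preserved, and $p^*(|x_1-a/2|\le1)\le Ce^{-a^2/16}$. The function $x_1-a/2$, clipped to $[-1,1]$, has variance at least $1/2$ and energy at most $Ce^{-\Lambda/16}$. ∎

## D Proofs for the curvature-guided sampler

### D.1 Proof of Proposition 6

Let $f$ be a cut for $\pi$ with $p=\pi(f=1)>0$, and abbreviate $\mathcal E_i=\mathcal E_i(f)$. By Lemma 8, it suffices to prove $\mathcal E_0+\mathcal E_1\ge\lambda_*p/4$. We assume $\mathcal E_0\le\lambda_*p/4$ and show that $\mathcal E_0\mathcal E_1\ge\lambda_*^2p^2$, which is enough.

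**Step 1: smoothing the cut.** Define
$$g(y)=\mathbb E[f(Z)\mid Y=y],\qquad v(y)=\operatorname{Var}(f(Z)\mid Y=y),$$
$$G(z)=\int g\,\gamma_z,\qquad\bar v(z)=\int v\,\gamma_z.$$
Then $\int\bar v\,d\pi=\mathbb E\,v(Y)=\mathcal E_0$. By Jensen's inequality, $\int(f-G)^2d\pi\le\mathcal E_0$.

Since $\tilde\nu_y$ is $\rho^{-2}$-strongly log-concave, $\operatorname{Cov}(Z\mid Y=y)\preceq\frac{\rho^2+1}4I$. Also, $\nabla g(y)=2\operatorname{Cov}(f(Z),Z\mid Y=y)$. Hence $|\nabla g|^2\le2\rho^2v$, and
$$|\nabla G|^2\le2\rho^2\,\bar v.\tag{6}$$
Let $\mathcal M=\{y:v(y)\ge\rho^{-5}\}$. Markov's inequality gives
$$\pi_Y(\mathcal M)\le\rho^5\mathcal E_0.\tag{7}$$

Take the needles of $f$. Call a needle *good* if $p_I>0$ and
$$\int\big[(f-G)^2+\bar v\big]\,d\mu_I\le\lambda_*p_I.\tag{8}$$
The remaining needles contribute at most $2\mathcal E_0/\lambda_*\le p/2$ to $\int p_I\,d\mathsf q$. Thus the good needles contribute at least $p/2$.

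In Steps 2–5, fix a good needle $t\mapsto z(t)$ with unit direction $e$. We regard $f,G,\bar v$ as functions of $t$.

**Step 2: locating the barrier.** By (8), the sets $A_0=\{G\le0.1\}$ and $A_1=\{G\ge0.9\}$ have measure at least $(1-100\lambda_*)p_I>p_I/4$. Apply Lemma 9 to them. By (6) and (8),
$$\int(G')^2d\mu_I\le2\rho^2\lambda_*p_I.$$
In case (i), Cauchy–Schwarz would give $0.64\le C(\kappa+\rho^2)\rho^2\lambda_*=O(1/\rho)$, which is false. So case (ii) holds.

Let
$$\mathcal D=\big\{t\in[t_0,t_1]:W(t)>w+(\tfrac1{16}-\delta)\rho^2-\rho\big\}\subset[t_-,t_+].$$
By Cauchy–Schwarz and (ii),
$$\Big(\int_{[t_0,t_1]\setminus\mathcal D}|G'|\Big)^2\le128\rho^4e^{-\rho}\le10^{-4}.\tag{9}$$
Since $G(t_1)-G(t_0)\ge0.8$ and $\ell\le\rho$, some $t_*\in\mathcal D$ has $|G'(t_*)|\ge1/(2\rho)$. Write $z_*=z(t_*)$.

For any $t=t_-+\alpha\ell\in\mathcal D$, inequality (4) at $r=0$ gives
$$\alpha(1-\alpha)\int_0^\ell B>(\tfrac1{16}-\delta)\rho^2-\rho.$$
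Since $\int_0^\rho B=\rho^2/4$, this implies $(\alpha-\frac12)^2\le4\delta+4/\rho$. Since $\int_0^{\rho/4}B=\rho^2/16$, it also implies $\ell>\rho/4$. Consequently,
$$|\alpha-\tfrac12|\le0.007,\qquad\ell>\rho/4,\qquad\mathcal D\subset[t_*-0.014\rho,\ t_*+0.014\rho].\tag{10}$$

By (6), $\bar v(t_*)\ge1/(8\rho^4)$. As $v\le1$, we get $\gamma_{z_*}(\mathcal M)\ge1/(8\rho^4)-\rho^{-5}$. A Gaussian tail bound then shows that
$$\mathcal M'=\{y\in\mathcal M:|\langle y-z_*,e\rangle|\le\sqrt\rho\}$$
satisfies $\gamma_{z_*}(\mathcal M')\ge\rho^{-5}$. For $y\in\mathcal M'$ and $|t-t_*|\le\rho$,
$$\gamma_{z(t)}(y)\ge e^{-(t-t_*)^2-2\rho^{3/2}}\,\gamma_{z_*}(y).\tag{11}$$

**Step 3: the barrier is nearly extremal.** Set
$$K(t)=W(t)-w+(t-t_*)^2.$$
By part 3 of Lemma 7,
$$K''(t)\ge\tfrac43\big(1+e^\top\bar H(z(t))e\big)\ge0.\tag{12}$$

By (11), $\bar v(t)\ge\rho^{-10}e^{-(t-t_*)^2-2\rho^{3/2}}$ on $[t_-,t_+]$. Substituting this into (8) gives
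$$\int_{t_-}^{t_+}e^{-K}\le16\rho^{11}e^{2\rho^{3/2}}\lambda_*.$$

We turn this into a pointwise bound. Fix $t\in[t_-,t_+]$, and move a fraction $1/\rho$ of the way toward the farther endpoint. By (10), the segment covered has length at least $1/8$. Convexity and $K(t_\pm)\le\rho^2$ give $K\le K(t)_++\rho$ on that segment. So the integral above is at least $\frac18e^{-K(t)_+-\rho}$, and
$$K\ge(\tfrac1{16}-1.01\,\delta)\rho^2\quad\text{on }[t_-,t_+].\tag{13}$$

For an upper bound, apply (4) at $t=t_*$ with $r=\rho/4$. Write $u_-=t_*-\alpha\rho/4$ and $u_+=t_*+(1-\alpha)\rho/4$. Since $\int_{\rho/4}^\rho B=3\rho^2/16$,
$$(1-\alpha)K(u_-)+\alpha K(u_+)\le\alpha(1-\alpha)\Big(\frac{3\rho^2}{16}+\frac{\rho^2}{16}\Big)\le\frac{\rho^2}{16}.$$
With (10) and (13), this gives $K(u_\pm)\le(\frac1{16}+1.1\,\delta)\rho^2$. Also, $|u_\pm-t_*|\ge0.12\rho$. By convexity and (13),
$$\big|K(t)-\rho^2/16\big|\le1.1\,\delta\rho^2\qquad\text{for }|t-t_*|\le0.12\rho.\tag{14}$$

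**Step 4: negative curvature on both sides.** Let
$$J_0=[t_*-0.1\rho,\ t_*-0.08\rho],\qquad J_1=[t_*+0.08\rho,\ t_*+0.1\rho].$$
By convexity and (14),
$$\int_{J_1}K''=K'(t_*+0.1\rho)-K'(t_*+0.08\rho)\le\frac{2.2\,\delta\rho^2}{0.02\rho}+\frac{2.2\,\delta\rho^2}{0.2\rho}=0.00121\,\rho.$$
The same bound holds on $J_0$. Hence $K''\le0.08$ on a subset of each $J_i$ of length at least $0.004\rho$. On these subsets, (12) gives $e^\top\bar H(z(t))e\le-0.94$.

By (9) and (10), $G\le0.11$ on $J_0$ and $G\ge0.89$ on $J_1$. By (14), $W\le w+(\frac1{16}+1.1\,\delta-0.0064)\rho^2$ on $J_0\cup J_1$. So (8) bounds the length of $\{t\in J_i:|f-G|>0.1\}$ by
$$1600\rho\,e^{(2.1\delta-0.0064)\rho^2}\le1.$$

We conclude that there are sets $E_i\subset J_i$, each of length at least $1$, on which $e^\top\bar H(z(t))e\le-0.94$, with $f\le1/3$ on $E_0$ and $f\ge2/3$ on $E_1$.

**Step 5: the gain from guided proposals.** Define
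$$Q(z,y)=\mathbb P\big(q_S(y-z)\ge e^{5\delta\rho^2}\big),\qquad S=\mathrm{Probe}(z).$$
Fix $t\in E_i$, and a subspace $S$ with $j=\dim S\le k$ and $|P_Se|^2\ge0.85$. Put $u=t-t_*$, and let $y=z_*+\xi/\sqrt2$ with $\xi$ standard Gaussian. Then
$$|P_S(y-z(t))|^2=u^2|P_Se|^2-\sqrt2\,u\langle P_Se,\xi\rangle+\tfrac12|P_S\xi|^2.$$
The first term is at least $0.00544\rho^2$. By Gaussian and chi-square tail bounds, the sum is at least $0.00534\rho^2+j/2$ with probability at least $1-e^{-c\rho^2}$. On that event,
$$\log q_S(y-z(t))\ge\frac{0.00534}{50}\rho^2+\frac j2\Big(\frac1{50}+\log\frac{49}{50}\Big)\ge(10.68-5.1)\,10^{-5}\rho^2\ge5\delta\rho^2.$$

Now take $t$ uniform on $E_i$ and $S=\mathrm{Probe}(z(t))$, independently of $y$. By Lemma 5, $|P_Se|^2\ge0.85$ with probability at least $1/2$. Consider the conditional probability, given $y$, that this holds but $q_S(y-z(t))<e^{5\delta\rho^2}$. By Markov's inequality, it exceeds $1/4$ only on a set of $\gamma_{z_*}$-measure at most $4e^{-c\rho^2}$.

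Remove these two exceptional sets from $\mathcal M'$. The remaining set has $\gamma_{z_*}$-measure at least $\rho^{-5}/2$, and each of its points satisfies
$$\int_{E_i}Q(z(t),y)\,dt\ge\tfrac14,\qquad i=0,1.\tag{15}$$

Let $F_0=\{f\le1/3\}$ and $F_1=\{f\ge2/3\}$. For every needle, define
$$a_i^I(y)=\int_{F_i}\gamma_z(y)\,Q(z,y)\,\mu_I(dz).$$
For our good needle and each $y$ in the remaining set, (11), (14) and (15) give
$$a_i^I(y)\ge\tfrac14\exp\big(-w-(\tfrac1{16}+1.1\,\delta)\rho^2-2\rho^{3/2}\big)\,\gamma_{z_*}(y).$$
Since $e^{-w}=p_I/(16\rho)$, it follows that
$$\int_{\mathcal M}\min\{a_0^I,a_1^I\}\,dy\ge2p_I\,e^{-(1/16+1.2\delta)\rho^2}.\tag{16}$$

**Step 6: summing over needles.** Put $a_i=\int a_i^I\,\mathsf q(dI)$. Then $\min\{a_0,a_1\}\ge\int\min\{a_0^I,a_1^I\}\,d\mathsf q$. Integrating (16) over the good needles gives
$$\int_{\mathcal M}\min\{a_0,a_1\}\,dy\ge p\,e^{-(1/16+1.2\delta)\rho^2}.$$
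In (2), keep only the transitions between $F_0$ and $F_1$. By Cauchy–Schwarz,
$$\mathcal E_1\ge\frac{e^{5\delta\rho^2}}9\int\frac{a_0a_1}{\pi_Y}\,dy\ge\frac{e^{5\delta\rho^2}}9\cdot\frac{\big(\int_{\mathcal M}\min\{a_0,a_1\}\,dy\big)^2}{\pi_Y(\mathcal M)}.$$
Together with (7), this yields
$$\mathcal E_0\mathcal E_1\ge\frac{p^2}{9\rho^5}\,e^{-(1/8-2.6\delta)\rho^2}\ge\lambda_*^2p^2.\qquad∎$$

### D.2 Proof of Theorem 3

**Parameters.** For $X\sim p^*$, integration by parts, (A2) and (1) give
$$d=\mathbb E\langle\nabla U(X),X\rangle\ge m\mathbb E|X|^2-m\rho\,\mathbb E|X|-\rho^2/4.$$
Hence $\mathbb E|X|^2\le\sigma^2:=3\kappa(d+\rho^2)$. Set $r_{\max}=2\sigma^2/\varepsilon$ and $\tau=\varepsilon^2/(8\sigma^2)$.

Suppose the final draw, before truncation, is within $\tau$ of $p^*$ in total variation. Then
$$W_1(\hat p,p^*)\le2r_{\max}\tau+\sigma^2/r_{\max}=\varepsilon,\qquad\mathrm{TV}(\hat p,p^*)\le\tau+\sigma^2/r_{\max}^2\le\varepsilon.$$
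Since $L\le1$, it suffices to establish this bound $\tau$. We first assume that all conditional draws are exact.

**Phase 1.** The steps of this phase preserve $\pi$. Couple them with a stationary copy, using part 1 of Lemma 7 and common Gaussian noise. Each step multiplies the excess of the distance over $\rho$ by at most $1-m/3$. The initial distance has mean at most $2\sigma$.

Take $n_0=\lceil C\kappa\log(\sigma/\tau)\rceil$, and let $x,x'$ be the last conditional draws of the two copies. The event $\mathcal G=\{|x-x'|\le2\rho\}$ has probability at least $1-\tau/4$.

The law of $z$ on $\mathcal G$ has density $\mu_0=\mathbb E[\mathbf 1_{\mathcal G}\gamma_x]$, while $\pi=\mathbb E\gamma_{x'}$. By Cauchy–Schwarz,
$$\int\frac{\mu_0^2}\pi\le\mathbb E\Big[\mathbf 1_{\mathcal G}\int\frac{\gamma_x^2}{\gamma_{x'}}\Big]=\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{2|x-x'|^2}\big]\le e^{8\rho^2}.$$

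**Phase 2.** The kernel $P_0$ is positive semidefinite, since $\langle F,P_0F\rangle_\pi=\mathbb E\big(\mathbb E[F(Z)\mid Y]\big)^2$. Therefore $P=(P_0+P_1)/2$ has spectrum in $[-1/2,1]$. By Proposition 6, it contracts mean-zero functions in $L^2(\pi)$ by the factor $1-\lambda_*/128$.

Take $n=\lceil C\lambda_*^{-1}(\rho^2+\log(1/\tau))\rceil$. After $n$ rounds, $z$ is within $\tau/2$ of $\pi$ in total variation. The final draw is then within $\tau/2$ of $p^*$.

**Implementation.** For $x\sim\tilde\nu_y$, integration by parts and (1) give
$$d\ge\mathbb E|x|^2-|y|\,\mathbb E|x|-\rho^2/4,$$
so $|\mathbb Ex|\le|y|+\sqrt{d+\rho^2}$. Strong log-concavity gives $\mathbb E|x-\mathbb Ex|\le\rho\sqrt d$. Thus $\mathbb E(|x|-|y|)_+\le C\rho\sqrt d$. The same bound holds for $\nu_z$ and for the Gaussian moves.

The largest norm among all points $z,y,z'$ of the exact run therefore has mean at most $C(n_0+n)\rho\sqrt d$. Stop and output $0$ if one of these norms exceeds $4/\tau$ times this bound. This adds at most $\tau/4$ to the error.

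There are $O((n_0+n)\log d)$ conditional draws, including those inside the probes. Implement each by Fact 1, with equal tolerances that sum to $\tau/4$. Take $x_0$ to be the center of the draw, where the gradient of the conditional potential has norm $|\nabla U(x_0)|\le|x_0|$. Coupling the draws one at a time bounds the total error by $\tau$.

**Cost.** Put $T=\kappa\rho^5+e^{(1/16-\delta)\rho^2}$. Then $n_0+n\le C\rho^2T\log(Td/\varepsilon)$. Every call to Fact 1 has condition number at most $2\rho^2$, and its other parameters are at most $(Td/\varepsilon)^C$. For every $\theta>0$, the number of queries, including the probes, is therefore at most
$$C_\theta\,\rho^4\,T^{1+\theta}(d/\varepsilon)^\theta.$$

Choose $\theta=\min\{\eta/2,10^{-5}\}$. Then $(1+\theta)(\frac1{16}-\delta)<c_*$. By Young's inequality, $\rho^{10}\kappa^{1+\theta}\le\kappa^{1+\eta}+\rho^{C_\eta}$. All remaining powers of $\rho$ are absorbed into $C_\eta e^{c_*\rho^2}$. Since $\rho^2\le\Lambda+C$, the theorem follows. ∎

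## E Construction of the probe

*Proof of Lemma 5.* If $d\le k$, return $\mathbb R^d$. Otherwise, we use randomized subspace iteration (Halko et al., 2011) with finite differences. The difference step is chosen at a random scale, in the spirit of Dorronsoro (1985). This avoids any assumption on the modulus of continuity of $\nabla^2U$.

**Finite differences.** Fix a smooth probability density $\phi$ supported in the unit ball. Put $H_t=\nabla^2U*t^{-d}\phi(\cdot/t)$ and
$$\mathrm{err}_t(x,u)=\frac{\nabla U(x+tu)-\nabla U(x)}t-H_t(x)u.$$
We claim that for each $\zeta>0$ and all $J\ge J(d,\zeta)$, the following holds. If $t$ is uniform on $\{2^{-J-1},\dots,2^{-2J}\}$ and $x\sim\nu_z$ is independent of $t$, then
$$\mathbb P\Big(\sup_{|u|\le1}|\mathrm{err}_t(x,u)|>\zeta\Big)\le\zeta.\tag{17}$$

Let $x_z$ be the mode of $\nu_z$. The Hessian bounds give $\nu_z\le(3/2\pi)^{d/2}\le1$ and $\nu_z(|x-x_z|>r)\le d/r^2$. Choose $r$ with $d/r^2=\zeta/2$.

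Multiply $\nabla U-\nabla U(x_z)$ by a smooth cutoff equal to $1$ on the ball of radius $r+1$ about $x_z$. The resulting field $h$ has $\int\|Dh\|^2\le C(d,r)$. On the ball of radius $r$, the function $\mathrm{err}_t(\cdot,u)$ is obtained from $h$ by the Fourier multiplier
$$\frac{e^{it\langle\omega,u\rangle}-1}t-i\langle\omega,u\rangle\,\hat\phi(t\omega).$$
For $|u|\le1$, its modulus is at most $C_d|\omega|\min\{t|\omega|,(t|\omega|)^{-1}\}$. The squares of these bounds, summed over all dyadic $t$, total at most $C_d'|\omega|^2$. By Plancherel's theorem,
$$\mathbb E\big[|\mathrm{err}_t(x,u)|^2;\ |x-x_z|\le r\big]\le C(d,r)/J.$$
The error is $2$-Lipschitz in $u$. Markov's inequality on a finite net of the unit ball now proves (17), uniformly in $U$ and $z$.

**The routine.** Draw $t$ as above, and draw $x_1,\dots,x_N\sim\nu_z$ with $N=\lceil C\log d\rceil$. Define
$$\widetilde M(u)=\frac12\Big(u-\frac1N\sum_{i=1}^N\frac{\nabla U(x_i+tu)-\nabla U(x_i)}t\Big).$$
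This map sends the unit ball into itself. Draw independent uniform unit vectors $u_1,\dots,u_k$. With $T=\lceil C\log d\rceil$, return the span $S$ of the iterates $\widetilde M^T(u_1),\dots,\widetilde M^T(u_k)$. The cost is as stated.

**Analysis.** Let $\hat H=N^{-1}\sum_iH_t(x_i)$ and $M=(I-\hat H)/2$, so that $0\preceq M\preceq I$. Let $\mathcal T'$ be the span of the $k$ lowest eigenvectors of $\hat H$. Take $\zeta=d^{-C'}$ with $C'$ large. Each of the following events has probability at least $0.9$.

- $\|\hat H-\bar H(z)\|\le0.01$. Translating $\nu_z$ by at most $t$ changes it by at most $\sqrt3\,t$ in $L^1$, so $\|\mathbb E_{\nu_z}H_t-\bar H(z)\|\le\sqrt3\,t$. The matrix Hoeffding inequality controls the sampling error.
- $|\widetilde M(u)-Mu|\le\zeta$ on the unit ball. This follows from (17) and a union bound. It implies $|\widetilde M^T(u_j)-M^Tu_j|\le T\zeta$ for every $j$.
- The map $\beta\mapsto P_{\mathcal T'}\sum_j\beta_ju_j$ from $\mathbb R^k$ to $\mathcal T'$ has an inverse of norm at most $Cd$. To see this, write the $u_j$ as normalized Gaussian vectors. With probability at least $0.9$, their norms are at most $C\sqrt d$, and their projections form a $k\times k$ Gaussian matrix with least singular value at least $c/\sqrt k$.

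Assume all three events hold. By part 4 of Lemma 7 and Weyl's inequality, $\hat H\succeq-0.41I$ on $(\mathcal T')^\perp$. So $M\preceq0.705I$ there.

Let $\mathcal T\subset\mathcal T'$ be the span of the eigenvectors of $\hat H$ with eigenvalue at most $-0.42$. Then $M\succeq0.71I$ on $\mathcal T$. For a unit vector $u\in\mathcal T$, choose $\beta$ with $P_{\mathcal T'}\sum_j\beta_ju_j=(M|_{\mathcal T})^{-T}u$. Then
$$\Big|\sum_j\beta_j\widetilde M^T(u_j)-u\Big|\le Cd^{3/2}\,0.71^{-T}\big(0.705^T+T\zeta\big)\le0.01,$$
provided the constant in $T$, and then $C'$, are large enough. Thus every unit vector of $\mathcal T$ lies within $0.01$ of $S$.

Finally, if $e^\top\bar H(z)e\le-0.94$, then
$$0.58\,|P_{\mathcal T^\perp}e|^2\le e^\top(I+\hat H)e\le0.07.$$
Hence $|P_Se|\ge|P_{\mathcal T}e|-0.01\ge\sqrt{0.879}-0.01>\sqrt{0.85}$. ∎

## F Proof of the lower bound

*Proof of Theorem 4.* Use units in which $L=1$. Put
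$$s=\eta/10,\qquad a=(1-s)\sqrt\Lambda,\qquad r_0=(1+s)\sqrt d,\qquad\theta=a^2/(4r_0).$$
For large $C_\eta$, we have $\theta\le s\sqrt\Lambda\le s\sqrt d$ and $sa\ge8$.

**The potentials.** For a unit vector $v$, define
$$\Psi_0(y)=\theta(|y|-r_0)_+,\qquad\Psi_v(y)=\max\{\Psi_0(y),\ a\langle v,y\rangle-a^2/4\}.$$
Let $\Phi_0$ and $\Phi_v$ be the Moreau envelopes $\Phi(x)=\min_y\{\Psi(y)+|x-y|^2\}$. They are convex and have $2$-Lipschitz gradients. These gradients lie in the convex hull of $av$ and the centered ball of radius $\theta$, a set of diameter at most $\sqrt\Lambda$. Moreover,
$$0\le\Phi_0\le\Psi_0,\qquad\Phi_v(x)\ge a\langle v,x\rangle-a^2/2.\tag{18}$$

Put $h(x)=\frac a4\max\{1,|x|/r_0\}$, so that $\Psi_0+a^2/4=ah$. The minimizer defining $\Phi_0(x)$ has the form $\lambda x$ with $\lambda\in[0,1]$, and $\lambda h(x)\le h(\lambda x)$. Hence $\Phi_v=\Phi_0$ outside
$$C_v=\{x:\langle v,x\rangle>h(x)\}.$$
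Let $A_v=\{x:\langle v,x\rangle>(1-s)h(x)\}$. Since $h$ is $1$-Lipschitz and $sh\ge2$, the set $C_v$ is at distance at least $1$ from the complement of $A_v$.

Mollify all the envelopes with one kernel, supported in a ball of radius less than $1$ and narrow enough to change their values by at most $0.01$. Subtract the results from $|x|^2/2$ to obtain $U_0$ and $U_v$. These potentials agree, with their gradients, outside $A_v$. They satisfy (A1)–(A3) by (∗).

**The hidden mass.** Let $\xi$ be standard Gaussian. By (18) and Gaussian concentration,
$$(2\pi)^{-d/2}\int_{C_v^c}e^{-U_v}\le e^{0.01}\,\mathbb Ee^{\Psi_0(\xi)}\le e^{0.01}\big(1+e^{-\theta s\sqrt d+\theta^2/2}\big)\le2.03,$$
$$(2\pi)^{-d/2}\int_{C_v}e^{-U_v}\ge e^{-0.01}\,\mathbb P(av+\xi\in C_v)\ge0.89.$$
So the target gives $C_v$ mass at least $0.3$.

The function $\min\{1,\operatorname{dist}(x,A_v^c)\}$ is $1$-Lipschitz and takes values in $[0,1]$. It equals $1$ on $C_v$ and vanishes outside $A_v$. Either accuracy guarantee therefore forces the output on input $U_v$ to lie in $A_v$ with probability at least $0.2$.

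**Finding it.** Draw $v$ uniformly from the sphere, and run the algorithm on $U_0$. Its queries and its output are independent of $v$. By the spherical cap bound, each of these points lies in $A_v$ with probability at most
$$\exp\Big(-\frac d2\cdot\frac{(1-s)^2a^2}{16r_0^2}\Big)\le e^{-(1-6s)\Lambda/32}.$$
If none of them does, the run on $U_v$ with the same randomness is identical, and its output lies outside $A_v$. Thus $(n+1)e^{-(1-6s)\Lambda/32}\ge0.2$. For $\Lambda\ge C_\eta$, this gives $n\ge e^{(1-\eta)\Lambda/32}$. ∎
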